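# Necessary and sufficient conditions for strong duality in quadratic problems with separable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zazo and Zazo proved that a quadratic problem with diagonalized separable constraints has the $\mathcal S$-property if sign changes turn its objective matrix into a $Z$-matrix. We replace this condition by a necessary and sufficient one. The $\mathcal S$-property holds for all admissible diagonal data if and only if sign changes turn a certain principal submatrix, the core, into a $Z$-matrix. The result allows equalities, inequalities, indefinite constraints and overlapping blocks, and the condition can be tested in cubic time. In contrast, deciding whether a fixed objective has the $\mathcal S$-property over separable balls of all radii is coNP-hard. As an application, we determine which couplings of trust region subproblems always preserve strong duality.

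## 1 Introduction

A nonconvex quadratically constrained quadratic problem (QCQP) is hard in general, but its value is that of a semidefinite program whenever strong duality holds. This paper concerns problems in which each constraint acts on its own block of variables and the objective couples the blocks. We determine exactly which couplings guarantee strong duality.

For one constraint, strong duality is given by the $\mathcal S$-lemma, surveyed in [2]. Two homogeneous constraints were treated in [3] under a definiteness assumption. Both results can be obtained by reducing the rank of a semidefinite solution [4, 5].

For arbitrarily many constraints, the classical conditions restrict the signs of the off-diagonal entries [6, 7, 8]. Our starting point is the main theorem of Zazo and Zazo [1]. They diagonalize separable equality or inequality constraints and assume Slater's condition. They then prove the $\mathcal S$-property when the resulting objective matrix $F$ admits a diagonal $\pm1$ matrix $D$ such that $DFD$ is a $Z$-matrix.

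The closest recent work is by Kojima, Kim and Arima [9, 10]. They assemble exact relaxations from exact subproblems, and their explicit criteria use subproblems that share at most one variable. Other sufficient conditions appear in [11, 12, 13]. Necessary and sufficient conditions for the opposite question, where the constraints are fixed and the objective is arbitrary, are studied in [14]. Deciding exactness for a single instance is NP-hard; see [15].

We make two contributions. The first is Theorem 3, which characterizes the off-diagonal parts of $F$ that guarantee the $\mathcal S$-property. A group of variables that belongs to one constraint, and interacts with the other variables through one linear form, is replaced by a single representative. The sign condition is imposed only on the matrix that remains. This is strictly weaker than the hypothesis of [1], and it is necessary. The second contribution concerns recognition. Our condition can be tested in cubic time, whereas the analogous question with the diagonal entries also fixed is coNP-hard (Theorem 4).

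Sufficiency combines the square-root rounding of [6, 7, 1] with rank reduction [4, 5], in the local-to-global spirit of [10]. Most of the work goes into necessity, which rests on a converse to the Perron–Frobenius theorem (Theorem 2). Unbalanced cycles were related to semidefinite matrices of nullity two in [16]. There only the signs of the off-diagonal entries are prescribed, while here their values are. The rank-one cuts that then matter are familiar from split decomposition [17] and from the study of principal minors [18].

Section 2 formulates the problem and Section 3 derives the characterization. Section 4 treats recognition, and Section 5 treats coupled trust region subproblems. The longer proofs are in Appendices A–C.

### 1.1 Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$. The submatrix of $M$ with rows $U$ and columns $W$ is $M[U,W]$, and $M[U]=M[U,U]$. A *$Z$-matrix* has nonpositive off-diagonal entries, and a *signature* is a diagonal matrix with entries $\pm1$. The graph of a symmetric matrix $M$ has an edge $jk$ when $j\ne k$ and $M_{jk}\ne0$. Connectedness, components and neighbours refer to this graph.

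## 2 Problem formulation

Let $x\in\mathbb R^p$, and index $y=(1,x)$ by $V=\{0,1,\dots,p\}$. Let $V_1,\dots,V_N$ be nonempty sets with union $\{1,\dots,p\}$. We consider

$$
\begin{aligned}
\inf_x\quad & f(x)=y^TFy\\
\text{s.t.}\quad & g_i(x)=\sum_{j\in V_i}a_{ij}x_j^2-t_i\ \unlhd_i\ 0,\qquad i=1,\dots,N,
\end{aligned}
\tag{QP}
$$

where $F\in\mathcal S^{p+1}$ and each $\unlhd_i$ is $\le$ or $=$. Write $g_i(x)=y^TE_iy-t_i$ with $E_i$ diagonal. We also put $V_0=\{0\}$ and $E_0=e_0e_0^T$, and call $V_0,\dots,V_N$ the *supports*.

The problem is *separable* if the supports are disjoint. The main theorem of [1] concerns separable quadratic constraints whose linear terms lie in the ranges of their Hessians. A translation and a change of basis in each block put such constraints in the form above. We do not treat constraints that violate this range condition.

Throughout, we fix the supports, the relations $\unlhd_i$ and the off-diagonal entries of $F$. The remaining numbers $F_{jj}$, $a_{ij}$ and $t_i$ are the *diagonal data*.

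**Assumption 1.** Some feasible point has no zero coordinate.

Slater's condition in [1] asks that each inequality function take a negative value and that each equality function take both signs. For separable problems it implies Assumption 1. Indeed, we may perturb the given points to have nonzero coordinates and, for an equality, interpolate their squares. Conversely, Assumption 1 implies Slater's condition when every $E_i\neq0$, since the gradients of the $g_i$ are then nonzero at that point.

### 2.1 Dual formulation

Let $\Gamma$ be the set of $\lambda\in\mathbb R^N$ with $\lambda_i\ge0$ for every inequality constraint. The Lagrangian is $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$.

**Definition 1** ([19, 1]). Problem (QP) has the *$\mathcal S$-property* if, for every real lower bound $\gamma$ of $f$ on the feasible set, some $\lambda\in\Gamma$ satisfies $L(x,\lambda)\ge\gamma$ for all $x\in\mathbb R^p$.

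The semidefinite relaxation is

$$
\inf\{\operatorname{tr}[FY]\ :\ Y\succeq0,\ Y_{00}=1,\ \operatorname{tr}[E_iY]\unlhd_i t_i,\ i=1,\dots,N\}.
\tag{SDP}
$$

**Lemma 1.** Under Assumption 1, the $\mathcal S$-property holds if and only if $\operatorname{val}(\mathrm{QP})=\operatorname{val}(\mathrm{SDP})$.

*Proof.* See Appendix A.

We give the characterization both with and without the next assumption.

**Assumption 2.** The function $L(\cdot,\lambda)$ is convex for some $\lambda\in\Gamma$.

## 3 Analysis of the $\mathcal S$-property

We first define the core of $F$. When it satisfies the sign condition, we round feasible points of (SDP). When it does not, we construct a Lagrangian matrix of nullity two and use it to produce a duality gap.

**Definition 2.** A symmetric matrix $M$ with index set $I$ is *balanced* if $DMD$ is a $Z$-matrix for some signature $D$. The *cut-rank* of $U\subseteq I$ is $\rho(U)=\operatorname{rank}M[U,I\setminus U]$.

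Suppose $I$ is partitioned into classes of cut-rank at most one. In each class $U$ choose a representative $r_U$, taking one with a neighbour outside $U$ whenever possible. Every row of $M[U,I\setminus U]$ is a multiple of row $r_U$. Hence there are vectors $\alpha_U\in\mathbb R^U$, equal to $1$ at $r_U$, such that

$$
M[U,W]=M_{r_Ur_W}\,\alpha_U\alpha_W^T\qquad\text{for distinct classes }U,W.
\tag{1}
$$

We call the principal submatrix on the representatives the *quotient*. Changing a representative multiplies the off-diagonal entries in one row and column by a nonzero number, so it does not affect balance. By (1), a union of classes has the same cut-rank in $M$ as in the quotient.

**Definition 3.** A subset of $V$ is *private* if it meets exactly one support. A *cell* is either a singleton, or a private set of cut-rank at most one that lies in one component of $F$.

**Lemma 2.** The maximal cells partition $V$.

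*Proof.* See Appendix A.

The *core* $\widehat F$ is the quotient of $F$ by its maximal cells. Its restriction to a component $K$ of $F$ is denoted by $\widehat F_K$. Whether these matrices are balanced does not depend on the diagonal data.

### 3.1 Balanced core

We use a standard form of rank reduction [3, 4].

**Lemma 3.** Let $Q_0,Q_1,Q_2\in\mathcal S^n$. Suppose that $\operatorname{tr}[Q_0H]\ge0$ whenever $H\succeq0$ and $\operatorname{tr}[Q_1H]=\operatorname{tr}[Q_2H]=0$. Then for every $X\succeq0$ there is a vector $u$ with

$$
u^TQ_0u\le\operatorname{tr}[Q_0X],\qquad u^TQ_lu=\operatorname{tr}[Q_lX]\quad(l=1,2).
$$

**Theorem 1.** Let (QP) be feasible and bounded below. Suppose that every component $K$ of $F$ satisfies one of the following:

- (a) $\widehat F_K$ is balanced;
- (b) $K$ meets at most two supports, and Assumption 2 holds.

Then for every $Y$ feasible for (SDP) there is an $x$ feasible for (QP) with $f(x)\le\operatorname{tr}[FY]$.

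Both results are proved in Appendix A.

### 3.2 Unbalanced core

A *completion* of a symmetric matrix $M$ is a positive semidefinite matrix that agrees with $M$ off the diagonal. If a completion has nullity two, let the columns of $Z$ be a basis of its nullspace. We call the rows $z_j\in\mathbb R^2$ of $Z$ its *null rows*. Three pairwise linearly independent null rows give a basis $z_jz_j^T$ of $\mathcal S^2$.

Call $M$ *prime* if it is connected and no set $U$ with $2\le|U|\le|I|-2$ has cut-rank at most one. By the Perron–Frobenius theorem, every completion of a connected balanced matrix has nullity at most one. For prime matrices there is a strong converse.

**Theorem 2.** Every prime unbalanced matrix has a completion of nullity two whose null rows are pairwise linearly independent.

The next lemma carries this over to a component of $F$ and relates the null rows to the supports.

**Lemma 4.** Suppose $\widehat F_K$ is unbalanced. Then $F[K]$ has a completion of nullity two with three pairwise independent null rows and the following properties.

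- (a) If $K$ meets at least three supports, there are distinct $i_1,i_2,i_3$ and indices $j_l\in V_{i_l}\cap K$ such that $z_{j_1},z_{j_2},z_{j_3}$ are pairwise independent. If $0\in K$, one of these indices is $0$.
- (b) Otherwise $K$ meets exactly two supports, and each contains two indices of $K$ with independent null rows. In particular, $0\notin K$.

These two cases lead to finite and infinite gaps, respectively.

**Lemma 5.** Let $S=F+\sum_{i=1}^NE_i+\mu E_0\succeq0$ for some $\mu\in\mathbb R$. Suppose that $\operatorname{null}S=\operatorname{range}Z+\mathbb Rh$, where $Z$ has two columns and the matrices $Z^TE_iZ$, $0\le i\le N$, span $\mathcal S^2$. Suppose also that either

- $h=0$ and row $0$ of $Z$ is nonzero, or
- $h_0=1$ and $h$ vanishes at every nonzero row of $Z$.

Then there are $t_1,\dots,t_N$ for which Assumptions 1 and 2 hold and $-\infty<\operatorname{val}(\mathrm{SDP})<\operatorname{val}(\mathrm{QP})$.

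**Lemma 6.** In case (b) of Lemma 4 there are diagonal data, with every $E_i\neq0$, for which Assumption 1 holds, $\operatorname{val}(\mathrm{QP})\ge0$ and $\operatorname{val}(\mathrm{SDP})=-\infty$.

Theorem 2 and Lemmas 4–6 are proved in Appendix B.

### 3.3 The characterization

**Theorem 3.** Fix the supports, the relations $\unlhd_i$ and the off-diagonal entries of $F$.

1. The $\mathcal S$-property holds for all diagonal data satisfying Assumption 1 if and only if the core $\widehat F$ is balanced.
2. It holds for all diagonal data satisfying Assumptions 1 and 2 if and only if $\widehat F_K$ is balanced for every component $K$ that meets at least three supports.
3. Suppose the condition in part 2 fails. Then for almost every choice of the $a_{ij}$, some diagonal of $F$ and some $t$ give a finite positive duality gap. In the separable case, for almost every diagonal of $F$, some $a_{ij}$ and $t$ give such a gap. Both assumptions hold in these examples.

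*Proof.* Sufficiency in parts 1 and 2 follows from Theorem 1 and Lemma 1. If (QP) is unbounded below, the $\mathcal S$-property holds trivially.

Suppose that $\widehat F_K$ is unbalanced and that $K$ meets at least three supports. We build a completion $S$ of $F$ one component at a time.

- On $K$, use Lemma 4(a), and extend its matrix $Z$ by zero rows.
- If $0\notin K$, complete the component of $0$ with nullity one and a null vector $h$ with $h_0=1$. Lemma 8 in Appendix B provides this. Extend $h$ by zeros. If $0\in K$, put $h=0$.
- Make all other components positive definite.

The determinant of the three vectors $Z^TE_{i_l}Z\in\mathcal S^2$ is a polynomial in the $a_{ij}$. It is nonzero when $E_{i_l}=e_{j_l}e_{j_l}^T$, and therefore nonzero almost everywhere. Wherever it is nonzero, put

$$
F_{jj}=S_{jj}-\sum_{i:\,j\in V_i}a_{ij},\qquad j=1,\dots,p,
$$

and apply Lemma 5. In the separable case this formula is an affine bijection between the $a_{ij}$ and the entries $F_{11},\dots,F_{pp}$. This proves part 3 and, by Lemma 1, necessity in part 2.

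For necessity in part 1, it remains to consider a component with unbalanced core that meets at most two supports. Lemma 6 covers that case. ∎

**Remark.** The main theorem of [1] assumes that $F$ is balanced. It follows from part 1 because $\widehat F$ is a principal submatrix of $F$. Our counterexamples can all be chosen with every $E_i\ne0$, so for separable problems Theorem 3 remains true with Slater's condition in place of Assumption 1. In part 3 we may also take all $a_{ij}>0$, which makes the feasible set compact.

## 4 Algorithms

### 4.1 Computing the core

**Proposition 1.** The conditions of Theorem 3 can be tested with $O(p^3)$ arithmetic operations after reading the supports.

*Proof.* We adapt the closure method for finding splits [17]. A private component is itself a maximal cell. In any other component $K$, choose a spanning tree.

Consider an ordered tree edge $(r,s)$ such that $r$ lies in only one support $V_i$. Let $P$ consist of the indices in $K\setminus\{s\}$ that lie only in $V_i$. Since $F_{rs}\ne0$, a set $U$ with $r\in U\subseteq P$ is a cell if and only if

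$$
F_{jk}F_{rs}=F_{js}F_{rk}\qquad\text{for all }j\in U,\ k\in K\setminus U.
$$

For $j\in P$ and $k\in K\setminus\{j,r\}$, draw an arc $j\to k$ when this equation fails. Delete from $P$ every index from which $K\setminus P$ is reachable. No arc leaves $r$, so the remaining set is the largest cell that contains $r$ and avoids $s$. This takes $O(p^2)$ operations.

A tree edge leaves every proper nonempty subset of $K$. Hence every nonsingleton maximal cell of $K$ is among the sets produced, and at most $2p$ sets are produced in total. Keep the maximal ones and add the uncovered singletons. Finally, test balance by propagating signs along a spanning forest of the core and checking the other edges. ∎

### 4.2 Fixed diagonal entries

One may ask for a finer criterion that also uses the $F_{jj}$ and $a_{ij}$, leaving only $t$ free. Unless P = NP, no exact criterion of this kind can be tested in polynomial time.

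**Theorem 4.** Given a rational $F$ and disjoint supports, it is coNP-hard to decide whether

$$
\min\Big\{f(x)\ :\ \sum_{j\in V_i}x_j^2\le t_i,\ i=1,\dots,N\Big\}
$$

has the $\mathcal S$-property for all $t>0$. The same is true with equality constraints.

*Proof.* See Appendix C.

## 5 Coupled trust region subproblems

We now remove the dependence on coordinates. For blocks $\mathbf x_i\in\mathbb R^{n_i}$, consider

$$
\begin{aligned}
\inf\quad&\sum_i\big(\mathbf x_i^TH_i\mathbf x_i+2b_i^T\mathbf x_i\big)+2\sum_{i<k}\mathbf x_i^TC_{ik}\mathbf x_k\\
\text{s.t.}\quad&\mathbf x_i^TA_i\mathbf x_i\ \unlhd_i\ t_i,\qquad i=1,\dots,N.
\end{aligned}
\tag{2}
$$

**Theorem 5.** Fix the $b_i$ and $C_{ik}$. Problem (2) has the $\mathcal S$-property for all symmetric $H_i,A_i$ and all $t_i$ satisfying Slater's condition if and only if there are vectors $\alpha_i$ and numbers $w_{ik}\ge0$ such that

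$$
b_i=-w_{0i}\alpha_i,\qquad C_{ik}=-w_{ik}\alpha_i\alpha_k^T.
\tag{3}
$$

*Proof.* Both properties are invariant under changes of basis within the blocks.

Assume (3), put $\alpha_0=1$, and diagonalize each $A_i$. Every support has cut-rank at most one, so the maximal cells are the nonempty sets $V_i\cap K$. A nonzero off-diagonal entry of the core has the form $-w_{ik}(\alpha_i)_r(\alpha_k)_{r'}$. The signs of the numbers $(\alpha_i)_r$ therefore balance the core, and Theorem 3 applies.

Conversely, suppose the $\mathcal S$-property always holds. By Theorem 3 and the remark after it, the core is balanced in every choice of block bases. If $\rho(V_i)\ge2$, a change of basis in block $i$ makes $F[V_i,V\setminus V_i]$ contain the submatrix

$$
\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

This submatrix is nonsingular, so its four indices lie in four different maximal cells, and they can be chosen as representatives. The product of its entries is negative and is unchanged by signatures. Thus the core is unbalanced, a contradiction.

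Hence every support has cut-rank at most one. For suitable representatives, the quotient of $F$ by $V_0,\dots,V_N$ is a principal submatrix of the core, so it is balanced. Choose its signature with $D_{00}=1$ and absorb the signs into the vectors in (1). This gives (3). ∎

For example, take $n_i\ge2$, $\alpha_i=\mathbf 1$, all $w_{ik}>0$, diagonal $A_i$, and matrices $H_i$ with positive off-diagonal entries. Index $0$ and any two indices of one block form an unbalanced triangle, so the sign conditions of [1, 6, 7, 8] fail. The graph is complete, so the decomposition of [10] has only one clique.

If $H_i$ and $A_i$ are simultaneously diagonalizable, sufficiency can also be deduced from [1] after a further change of basis. This is not always possible. Take $A_i=\operatorname{diag}(1,-1)$ and $H_i=\alpha_i\alpha_i^T$ in the example. The identity $\alpha_i^TA_i^{-1}\alpha_i=0$ forces both entries of $\alpha_i$ to be nonzero in every basis that diagonalizes $A_i$, and the triangle stays unbalanced.

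## Appendix A. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** Both statements hold if $\operatorname{val}(\mathrm{QP})=-\infty$, so let $\gamma=\operatorname{val}(\mathrm{QP})$ be finite.

If $L(\cdot,\lambda)\ge\gamma$ with $\lambda\in\Gamma$, then $F+\sum_i\lambda_i(E_i-t_iE_0)-\gamma E_0\succeq0$. Taking its inner product with a feasible $Y$ gives $\operatorname{tr}[FY]\ge\gamma$.

For the converse we use [20, Theorem 28.2]: a convex program over a convex set $C$ has a Kuhn–Tucker vector if its constraints are affine, its value is finite, and it has a feasible point in the relative interior of $C$. Take $C=\{Y\succeq0:Y_{00}=1\}$. Assumption 1 supplies the positive definite feasible point $\operatorname{diag}(1,x_1^2,\dots,x_p^2)$. If $\operatorname{val}(\mathrm{SDP})=\gamma$, some $\lambda\in\Gamma$ therefore satisfies

$$
\operatorname{tr}[FY]+\sum_i\lambda_i(\operatorname{tr}[E_iY]-t_i)\ge\gamma\qquad\text{for all }Y\in C.
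$$

Now put $Y=yy^T$. ∎

**Proof of Lemma 2.** Every index lies in a cell. Let $U,W$ be intersecting cells, neither containing the other. Both are private, so $U\cup W$ is private and lies in one component. The set $U\cap W$ is a proper nonempty subset of that component, so $\rho(U\cap W)\ge1$. Submodularity of cut-rank [21] gives

$$
\rho(U\cup W)\le\rho(U)+\rho(W)-\rho(U\cap W)\le1.
$$

Thus $U\cup W$ is a cell. ∎

**Proof of Lemma 3.** Suppose $X=RR^T$, where $R$ has full column rank $r\ge2$. Since $\dim\mathcal S^r\ge3$, there is a nonzero $\Delta\in\mathcal S^r$ with $\operatorname{tr}[Q_lR\Delta R^T]=0$ for $l=1,2$.

We can choose its sign so that $\Delta$ has a negative eigenvalue and $\operatorname{tr}[Q_0R\Delta R^T]\le0$. This is clear if $\Delta$ is indefinite. Otherwise take $\Delta\preceq0$ and use the hypothesis.

Replace $X$ by $R(I+s\Delta)R^T$ with $s=-1/\lambda_{\min}(\Delta)$. The new matrix is positive semidefinite and has smaller rank. Its traces against $Q_1,Q_2$ are unchanged, and its trace against $Q_0$ is no larger. Repeat until the rank is at most one. ∎

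**Proof of Theorem 1.** It suffices to find, on every component $K$, a vector $y_K$ with

$$
y_K^TF[K]y_K\le\operatorname{tr}\big[F[K]Y[K]\big],\qquad
y_K^TE_i[K]y_K=\operatorname{tr}\big[E_i[K]Y[K]\big]\quad(0\le i\le N).
\tag{4}
$$

The assembled vector has $y_0^2=1$, and we change its overall sign if necessary.

*Case (a).* Let $U\subseteq K$ be a maximal cell with $|U|\ge2$. It meets a single support $V_i$, and $i\ge1$. Put $Q=E_i[U]$. We claim that

$$
u^TQu=0\quad\Longrightarrow\quad u^TF[U]u\ge0.
\tag{5}
$$

Let $u^TQu=0$, and fix a feasible point $\bar x$. If $Qu=0$, replace $\bar x_U$ by $\bar x_U+su$. Otherwise put $w=Qu$ and replace $\bar x_U$ by $su+\delta w$, where

$$
2s\delta\|w\|^2+\delta^2w^TQw=\bar x_U^TQ\bar x_U.
$$

For large $s$, the intermediate value theorem gives a solution with $|\delta|\le1$. In both cases all constraint values are unchanged, and the objective is $s^2u^TF[U]u+O(s)$. Boundedness below proves (5).

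Every $H\succeq0$ with $\operatorname{tr}[QH]=0$ is a sum of matrices $uu^T$ with $u^TQu=0$ [5]. Hence Lemma 3 applies to $Q_0=F[U]$, $Q_1=Q$, $Q_2=\alpha_U\alpha_U^T$ and $X=Y[U]$. It gives a vector $y_U$ that satisfies (4) with $U$ in place of $K$, and

$$
|\alpha_U^Ty_U|=s_U:=\big(\alpha_U^TY[U]\alpha_U\big)^{1/2}.
$$

For a singleton $U=\{j\}$, the same holds with $y_j=\sqrt{Y_{jj}}$.

Let $D$ balance $\widehat F_K$, and choose the sign of each $y_U$ so that $\alpha_U^Ty_U=D_{r_Ur_U}s_U$. For distinct maximal cells $U,W$, equation (1) and the Cauchy–Schwarz inequality for $Y$ give

$$
y_U^TF[U,W]y_W=-|F_{r_Ur_W}|\,s_Us_W\le F_{r_Ur_W}\,\alpha_U^TY[U,W]\alpha_W.
$$

The right side is the contribution of the block $(U,W)$ to $\operatorname{tr}[FY]$. Summing over all blocks proves (4).

*Case (b).* If $0\in K$, then $K\setminus\{0\}$ is empty or a cell. The matrix $\widehat F_K$ then has order at most two, and case (a) applies.

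Otherwise let $Q_1,Q_2$ be the restrictions to $K$ of the constraint matrices whose supports meet $K$, with $Q_2=0$ if there is only one. Assumption 2 gives $F[K]+\lambda_1Q_1+\lambda_2Q_2\succeq0$ for some $\lambda_1,\lambda_2$. This implies the hypothesis of Lemma 3 for $Q_0=F[K]$, and (4) follows. ∎

## Appendix B. Proofs of Section 3.2

Fix an index $v$ of a symmetric matrix $M$ with index set $I$. Put $m=M[I\setminus\{v\},\{v\}]$ and

$$
M^\tau=M[I\setminus\{v\}]-\tau mm^T,\qquad\tau>0.
$$

This is the Schur complement obtained after setting $M_{vv}=1/\tau$. If $S'$ is a completion of $M^\tau$, then

$$
S=\begin{pmatrix}S'+\tau mm^T&m\\ m^T&1/\tau\end{pmatrix}
\tag{6}
$$

is a completion of $M$. Its nullspace is $\{(u,-\tau m^Tu):S'u=0\}$.

**Lemma 7.** If $M$ is connected, so is $M^\tau$ for all but finitely many $\tau$. The same holds for primeness.

*Proof.* Apart from finitely many $\tau$, the graph of $M^\tau$ is obtained by deleting $v$ and joining all its neighbours. This preserves connectedness.

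Let $M$ be prime, and partition $I\setminus\{v\}$ into sets $U,W$ of size at least two. Suppose $M[U,W]-\tau m_Um_W^T$ has rank at most one for infinitely many $\tau$. Its minors are polynomials in $\tau$, so this also holds at $\tau=0$. Write $M[U,W]=\beta\gamma^T$.

The matrix $\beta\gamma^T-\tau m_Um_W^T$ has rank two unless $\beta,m_U$ are dependent or $\gamma,m_W$ are dependent. The first possibility gives $\rho(U)\le1$ in $M$, and the second gives $\rho(W)\le1$. Both contradict primeness. Since there are finitely many partitions, the result follows. ∎

**Lemma 8.** Let $M$ be connected and $\alpha\ne0$. Some completion of $M$ has its nullspace spanned by a vector $h$ with no zero entries and $\alpha^Th=1$.

*Proof.* We use induction on the order. For order one, take the zero matrix. Otherwise choose $\tau$ with $M^\tau$ connected, and apply the induction hypothesis to $M^\tau$ and $m\neq0$. Then (6) gives a completion $S$ of nullity one whose null vector has no zero entries.

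Choose a nearby vector $h$ with $\alpha^Th\ne0$, and reset the diagonal of $S$ to

$$
S_{jj}=-\sum_{k\ne j}M_{jk}h_k/h_j.
$$

Now $Sh=0$. The change is small, so the other eigenvalues remain positive. Finally, rescale $h$. ∎

**Lemma 9.** If $M$ is prime and unbalanced and $|I|\ge4$, then $M^\tau$ is prime and unbalanced for some $\tau>0$.

*Proof.* Suppose not. By Lemma 7, $M^\tau$ is balanced for all but finitely many $\tau>0$. After applying a signature, we may assume $m\le0$. Let $J$ be the set of neighbours of $v$.

For large $\tau$, all off-diagonal entries of $M^\tau[J]$ are negative. A signature that balances $M^\tau$ is therefore constant on $J$, and we take it to be $+1$ there. Apply it to $M$, with sign $+1$ at $v$. This leaves $m$ unchanged, and now every positive off-diagonal entry of $M$ lies in $M[J]$. There is such an entry because $M$ is unbalanced. Thus

$$
\tau_0=\max_{j\ne k\in J}\frac{M_{jk}}{m_jm_k}>0.
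$$

Choose $\tau\in(0,\tau_0)$ larger than all nonmaximal ratios and such that $M^\tau$ is balanced. The positive off-diagonal entries of $M^\tau$ occur exactly at the maximizing pairs. All other pairs in $J$ have negative entries.

The signs of a balancing signature partition $I\setminus\{v\}$ into sets $U,W$ with $M^\tau[U,W]\ge0$ entrywise. Both sets are nonempty, because each maximizing pair is separated. For $j\in U$ and $k\in W$, either the pair is maximizing, or it is not contained in $J$ and $M_{jk}=0=m_jm_k$. Consequently

$$
M[U,W]=\tau_0\,m_Um_W^T.
$$

Both $U$ and $W$ therefore have cut-rank at most one in $M$. The larger of them has at least two elements, and so does its complement in $I$. This contradicts primeness. ∎

**Proof of Theorem 2.** Apply Lemma 9 until three indices remain. In an unbalanced matrix of order three, the three entries above the diagonal have positive product. Such a matrix has a completion $\beta\beta^T$, where $\beta$ has no zero entries, and the null rows of this completion are pairwise independent. Repeated use of (6) gives a completion of $M$ with nullity two and three pairwise independent null rows.

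Among all such completions, choose $S$ with the largest number of independent pairs of null rows. Suppose some pair is dependent. Then there are distinct indices $a,b,c,v$ such that $z_a,z_b,z_c$ are pairwise independent and $z_v\in\mathbb Rz_c$. Put $T=\{a,b,c\}$ and $R=I\setminus T$.

No nonzero null vector of $S$ vanishes on $T$, so $S[R]\succ0$. The Schur complement on $T$ has rank one, say $\beta\beta^T$. Since $\beta_az_a+\beta_bz_b+\beta_cz_c=0$, no entry of $\beta$ is zero.

Perturb the diagonal of $S[R]$ slightly. The three entries above the diagonal of the Schur complement still have positive product, so a small change of the diagonal on $T$ makes it positive semidefinite of rank one again. We obtain another completion of nullity two. Its nullspace is close to the original one, so all previously independent pairs remain independent.

We choose this perturbation by eliminating the indices of $R\setminus\{v\}$ one at a time. At each step we avoid the finitely many pivots excluded by Lemma 7. The Schur complement $S'$ of the new completion on $T\cup\{v\}$ is then prime.

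If $z_c,z_v$ were still dependent, some nonzero null vector would vanish at $c$ and $v$. It would restrict to a nonzero null vector of $S'$ supported on $\{a,b\}$. Then $S'[\{c,v\},\{a,b\}]$ would be singular, contrary to primeness. So the number of independent pairs has increased, a contradiction. ∎

**Proof of Lemma 4.**

*Step 1: a prime quotient.* Consider partitions of $K$ whose classes are unions of maximal cells and have cut-rank at most one, and whose quotient is unbalanced. The maximal cells form one such partition. Choose one, $U_1,\dots,U_q$, with the fewest classes. Its quotient $M$ is connected, and $q\ge3$.

We claim that $M$ is prime. Otherwise its index set splits into sets $I_1,I_2$ of size at least two with $M[I_1,I_2]=\beta\gamma^T\ne0$. Merging the classes in $I_2$ gives a balanced quotient, by minimality. Hence some signature on $I_1$ makes $M[I_1]$ a $Z$-matrix and $\beta\ge0$. Similarly, some signature on $I_2$ makes $M[I_2]$ a $Z$-matrix and $\gamma\le0$. Together they balance $M$, a contradiction.

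Every cell lies in a maximal cell, and therefore in one class. This gives the following fact.

> (∗) A subset of $K$ that has cut-rank at most one and meets two classes is not private.

In particular, no set $K\setminus U_l$ is private.

*Step 2: lifting a completion.* Theorem 2 gives a completion $\widehat S$ of $M$ with pairwise independent null rows $\hat z_1,\dots,\hat z_q$. Let $P$ have as columns the vectors $\alpha_{U_l}$, extended by zeros. By (1), the matrix

$$
H=F[K]-P\widehat SP^T
$$

is block diagonal with blocks $U_l$. If $C\subseteq U_l$ is a component of $H$, then $\alpha_{U_l}$ is not identically zero on $C$. Otherwise $F[C,K\setminus C]=0$, although $K$ is connected.

Choose any component $C_l\subseteq U_l$ of $H$ for each $l$. By Lemma 8, we can reset the diagonal of $H[C_l]$ so that this block is positive semidefinite with nullspace $\mathbb Rh_l$. Here $h_l$, extended by zeros, has support $C_l$ and satisfies $\alpha_{U_l}^Th_l=1$. Reset the diagonal on all other components to make them positive definite, and call the result $H'$.

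Then $P\widehat SP^T+H'$ is a completion of $F[K]$. Its nullspace is $\{\sum_l\eta_lh_l:\widehat S\eta=0\}$. Thus $z_j$ is a nonzero multiple of $\hat z_l$ for every $j\in C_l$. It remains to choose the sets $C_l$.

*Step 3: at least three supports.* Form the bipartite graph that joins each class to the supports it meets. It has no vertex cover of size two:

- two classes do not suffice, because $q\ge3$;
- two supports do not suffice, by assumption;
- a class $U_l$ and a support do not suffice, because $K\setminus U_l$ is not private.

By König's theorem there is a matching of size three. If $0\in K$, we may assume that it uses $V_0$. Otherwise, insert the edge from $V_0$ to the class of $0$, and remove the matching edge at that class, or any matching edge if there is none. Choose an index in each matched intersection, and choose the sets $C_l$ to contain these indices. This proves (a).

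*Step 4: at most two supports.* Since no $K\setminus U_l$ is private, $K$ meets exactly two supports, and each meets at least two classes.

If $q\ge4$, Hall's theorem assigns two classes to each support, with all four classes distinct. Choose the corresponding $C_l$ to meet their assigned supports.

If $q=3$, then $\widehat S$ has rank one. Every union of components of $H$ therefore has cut-rank at most one in $F$. For any choice of the $C_l$, fact (∗) shows that no union of two of them is private. Hence each support meets at least two of $C_1,C_2,C_3$. This proves (b). ∎

**Proof of Lemma 5.** Scale $Z$ so that $Y^0=ZZ^T+hh^T$ has $Y^0_{00}=1$, and put $B_i=Z^TE_iZ$. For $\varepsilon>0$ define

$$
Y^\varepsilon=Y^0+\varepsilon(I-E_0),\qquad t_i=\operatorname{tr}[E_iY^\varepsilon],\qquad c=\mu+\sum_{i=1}^Nt_i.
$$

Assumption 1 holds at $x_j=(Y^\varepsilon_{jj})^{1/2}$, and Assumption 2 holds with all $\lambda_i=1$.

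Every feasible $Y$ satisfies $\operatorname{tr}[FY]+c\ge\operatorname{tr}[SY]\ge0$. Moreover,

$$
\operatorname{tr}[FY^\varepsilon]+c=\operatorname{tr}[SY^\varepsilon]\le\varepsilon\operatorname{tr}[S].
$$

For feasible $x$, we have a sum of nonnegative terms,

$$
f(x)+c=y^TSy+\sum_{i=1}^N\big(-g_i(x)\big).
$$

Suppose there is no gap along a sequence $\varepsilon\to0$. Then there are vectors $y^{(n)}$ with $y^{(n)}_0=1$ such that

$$
y^{(n)T}Sy^{(n)}\to0,\qquad y^{(n)T}E_iy^{(n)}\to\operatorname{tr}[E_iY^0]\quad(0\le i\le N).
$$

Consider $\Psi(y)=y^TSy+\sum_{i=0}^N|y^TE_iy|$ on $\mathbb R^{p+1}$. If $\Psi(y)=0$, then $Sy=0$ and $y_0=0$, so $y=Z\xi$. Also $\xi^TB_i\xi=0$ for all $i$, which forces $\xi=0$. Since $\Psi$ is continuous and homogeneous of degree two, the sequence $y^{(n)}$ is bounded.

A limit point has the form $Z\xi+h$. As $Z^TE_ih=0$, it satisfies $\operatorname{tr}[B_i(\xi\xi^T-I_2)]=0$ for all $i$. The $B_i$ span $\mathcal S^2$, so $\xi\xi^T=I_2$, which is impossible. ∎

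**Proof of Lemma 6.** Let $S_K$ be the completion from Lemma 4(b), extend its matrix $Z$ by zero rows, and label the two supports $V_1,V_2$. The spaces

$$
\mathcal L_i=\operatorname{span}\{z_jz_j^T:j\in V_i\cap K\},\qquad i=1,2,
$$

have dimension at least two, and their sum is $\mathcal S^2$. Choose distinct planes $\Pi_i\subseteq\mathcal L_i$. Choose $X\succ0$ not orthogonal to the line $\Pi_1\cap\Pi_2$, and nonzero $B_i\in\Pi_i$ orthogonal to $X$. Then $B_1,B_2$ are independent, and their common orthogonal complement is $\mathbb RX$. Hence

$$
\xi^TB_1\xi=\xi^TB_2\xi=0\quad\Longrightarrow\quad\xi=0.
\tag{7}
$$

For $i=1,2$, choose $E_i$ supported in $V_i\cap K$ with $Z^TE_iZ=B_i$, and put $t_i=0$. For the other constraints, put $a_{ij}=1$ and $t_i=|V_i|$.

To verify Assumption 1, take a small $\eta>0$ and $X'\succ0$ near $X$ with $\operatorname{tr}[B_iX']=-\eta\operatorname{tr}[E_i]$ for $i=1,2$. The point with $x_j^2=z_j^TX'z_j+\eta$ on $K$ and $x_j=1$ elsewhere is feasible.

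On the closed cone in $\mathbb R^K$ defined by the first two constraints, the quadratic form of $S_K-E_1[K]-E_2[K]$ is a sum of three nonnegative terms. By (7), it vanishes there only at the origin. Thus, for small $\varepsilon>0$, the form of

$$
F[K]:=S_K-E_1[K]-E_2[K]-\varepsilon I
$$

is nonnegative on the cone. Choose the remaining diagonal entries so that $F[V\setminus K]\succ0$. Then $\operatorname{val}(\mathrm{QP})\ge0$.

Adding a positive multiple of $ZXZ^T$ preserves feasibility in (SDP), and $\operatorname{tr}[FZXZ^T]=-\varepsilon\operatorname{tr}[ZXZ^T]<0$. Hence $\operatorname{val}(\mathrm{SDP})=-\infty$. ∎

## Appendix C. Proof of Theorem 4

We reduce from the independent set problem. Let $G$ be a graph on $\{1,\dots,n\}$, and let $1\le\kappa\le n$ be an integer. Block $i$ has variables $r_i$, $w_i$, and one variable $u_{ei}$ for each edge $e$ at $i$. Block $n+1$ has a single variable $\zeta$. Define

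$$
f=(2\kappa-1)\zeta+\sum_{i=1}^n\big(2w_i(\zeta+1)-r_i^2\big)+\sum_{e=ik,\ i<k}\big(u_{ei}u_{ek}+2u_{ei}\zeta+4u_{ek}\big).
$$

We show that the $\mathcal S$-property holds for all $t>0$ if and only if $G$ has no independent set of size $\kappa$. The argument is the same for inequalities and equalities.

Put $S(\lambda)=F+\sum_{i=0}^{n+1}\lambda_iE_i$. Each $r_i$ is an isolated index with diagonal entry $\lambda_i-1$. Thus $S(\lambda)\succeq0$ forces $\lambda_1,\dots,\lambda_n\ge1$. For such values, the submatrix on the variables $w,u$ is positive definite, since it is a direct sum of blocks

$$
(\lambda_i)\qquad\text{and}\qquad\begin{pmatrix}\lambda_i&1/2\\1/2&\lambda_k\end{pmatrix}.
$$

Eliminating these variables leaves a Schur complement $\Sigma(\lambda)$ on the indices $0,\zeta$. Its off-diagonal entry is

$$
\sigma(\lambda)=\kappa-\frac12-\sum_{i=1}^n\frac1{\lambda_i}+\sum_{ik\in E(G)}\frac1{\lambda_i\lambda_k-1/4}.
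$$

*Suppose there is no independent set of size $\kappa$.* The multilinear function $\sum_i\nu_i-\sum_{ik\in E(G)}\nu_i\nu_k$ attains its maximum over $[0,1]^n$ at the indicator vector of a set. Deleting one endpoint of each edge in that set leaves an independent set, so the maximum is at most $\kappa-1$. Taking $\nu_i=1/\lambda_i$ gives $\sigma(\lambda)\ge1/2$. Hence, whenever $S(\lambda)\succeq0$, its restriction to the indices other than the $r_i$ has nullity at most one.

For $t>0$, the feasible set of (SDP) is compact and contains a positive definite point. As in Lemma 1, there are an optimal $Y$ and multipliers with $S(\lambda)\succeq0$ and $S(\lambda)Y=0$. The restriction of $Y$ to the indices other than the $r_i$ thus has rank one. Factor it with $y_0=1$, and give each $r_i$ the square root of its diagonal entry in $Y$. This point is feasible and has the same objective value as $Y$. Lemma 1 gives the $\mathcal S$-property.

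*Suppose $A$ is an independent set of size $\kappa$.* For $1\le i\le n$, put $\lambda_i=\theta$ if $i\in A$ and $\lambda_i=\Lambda$ otherwise. As $\Lambda\to\infty$, the function $\theta\mapsto\sigma(\lambda)$ converges in $C^1[1,3]$ to

$$
\kappa-\tfrac12-\kappa/\theta.
$$

This limit is negative at $1$, positive at $3$, and has positive derivative. Therefore there are $\lambda_1,\dots,\lambda_n>1$ with $\sigma(\lambda)=0$ and $\partial\sigma/\partial\lambda_i\ne0$ for some $i\in A$.

Choose $\lambda_0$ and $\lambda_{n+1}$ so that $\Sigma(\lambda)=0$. We have $\lambda_{n+1}>0$, because $F_{\zeta\zeta}=0$ and $\zeta$ is coupled to the eliminated variables. Now $S(\lambda)\succeq0$ has nullity two. Choose its nullspace basis $Z$ to be the identity on the rows $0,\zeta$.

The matrices $Z^TE_0Z$ and $Z^TE_{n+1}Z$ span the diagonal matrices in $\mathcal S^2$. Differentiating the Schur complement gives $Z^TE_iZ=\partial\Sigma/\partial\lambda_i$, whose off-diagonal entry is nonzero. These three matrices therefore span $\mathcal S^2$.

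Apply Lemma 5 with $h=0$ and the constraint matrices $\lambda_kE_k$, $1\le k\le n+1$. The right-hand sides it produces are positive, by Assumption 1. Dividing constraint $k$ by $\lambda_k>0$ gives radii for which the $\mathcal S$-property fails. ∎

## References

1. J. Zazo, S. Zazo. Strong duality in nonconvex quadratic problems with separable quadratic constraints. arXiv:2111.06490 (2021).
2. I. Pólik, T. Terlaky. A survey of the S-lemma. *SIAM Rev.* 49 (2007).
3. B. T. Polyak. Convexity of quadratic transformations and its use in control and optimization. *J. Optim. Theory Appl.* 99 (1998).
4. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23 (1998).
5. J. F. Sturm, S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.* 28 (2003).
6. S. Zhang. Quadratic maximization and semidefinite relaxation. *Math. Program.* 87 (2000).
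7. S. Kim, M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.* 26 (2003).
8. S. Sojoudi, J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.* 24 (2014).
9. M. Kojima, S. Kim, N. Arima. Separable QCQPs and their exact SDP relaxations. arXiv:2604.02968 (2026).
10. M. Kojima, S. Kim, N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823 (2026).
11. S. Burer, Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.* 181 (2020).
12. A. L. Wang, F. Kılınç-Karzan. On the tightness of SDP relaxations of QCQPs. *Math. Program.* 193 (2022).
13. G. Azuma, M. Fukuda, S. Kim, M. Yamashita. Exact SDP relaxations of quadratically constrained quadratic programs with forest structures. *J. Global Optim.* 82 (2022).
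14. C. J. Argue, F. Kılınç-Karzan, A. L. Wang. Necessary and sufficient conditions for rank-one-generated cones. *Math. Oper. Res.* 48 (2023).
15. A. L. Wang, F. Kılınç-Karzan. A geometric view of SDP exactness in QCQPs and its applications. arXiv:2011.07155 (2020).
16. M. Arav, F. J. Hall, Z. Li, H. van der Holst. The inertia set of a signed graph. *Linear Algebra Appl.* 439 (2013).
17. W. H. Cunningham. Decomposition of directed graphs. *SIAM J. Algebraic Discrete Methods* 3 (1982).
18. D. J. Hartfiel, R. Loewy. On matrices having equal corresponding principal minors. *Linear Algebra Appl.* 58 (1984).
19. V. Jeyakumar, A. M. Rubinov, Z. Y. Wu. Non-convex quadratic minimization problems with quadratic constraints: global optimality conditions. *Math. Program.* 110 (2007).
20. R. T. Rockafellar. *Convex Analysis.* Princeton University Press (1970).
21. S. Oum, P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96 (2006).
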